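# Consistency of the probability estimator by a volume argument

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Theorem 0.1 of Lee [1], an $L_1$ bound for class probabilities estimated from low-rank classifiers. A bad empirical minimizer forces a definite volume of parameters to look misleadingly good, while each single parameter does so with exponentially small probability. Fubini's theorem and Markov's inequality then give the bound. No covering number, bracketing, chaining or peeling is used.

The statement in [1] specifies neither the loss nor the class $\mathcal F$ in its assumption A.2. We prove it in cases (a) and (b) below. For the hinge loss with A.2 imposed only on the fitted class, it is false (Example 2). We also correct a misprint, $\delta_n$ for $\delta_n^2$. For $\alpha>1$, which an annotation in [1] excludes, our finite-sample statement has $2s_n$ in place of $s_n$; Remark 3 removes this factor for a fixed model.

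**Notation.** We follow the framework of Wang, Shen and Liu [2], on which [1] relies. The data are $n$ independent copies of $(\boldsymbol X,y)\in\mathbb R^{d_1\times d_2}\times\{\pm1\}$, and $\mathbb P_n$ is the sample average. Put $p(\boldsymbol X)=\mathbb P(y=1\mid \boldsymbol X)$, $\|g\|_1=\mathbb E_{\boldsymbol X}|g(\boldsymbol X)|$, $\operatorname{sign}(0)=1$, and

$$\mathcal F_r(M)=\{\langle \boldsymbol B,\cdot\rangle:\operatorname{rank}(\boldsymbol B)\le r,\ \|\boldsymbol B\|_F\le M\},\qquad d=r(d_1+d_2).$$

The loss $L\ge0$ is $K$-Lipschitz, with $L(1)=0$ and $L(-1)=2$. We treat two cases.

- **(a)** $L\ge 1-\operatorname{sign}$, and $\mathcal F=\mathcal F_r(M)$. This inequality is the one used in the proof in [1]. An example is the $\psi$-loss $2\min\{1,(1-z)_+\}$.
- **(b)** $L(z)=(1-z)_+$ is the hinge loss, and $\mathcal F$ consists of $\mathcal F_r(M)$ and all measurable $\pm1$-valued functions.

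For a level $\pi\in(0,1)$, let $S(1)=1-\pi$, $S(-1)=\pi$, $V(f)=S(y)L(yf(\boldsymbol X))$ and $\bar f_\pi=\operatorname{sign}(p-\pi)$. The classifier $\hat f_\pi$ minimizes $\mathbb P_nV(f)+\lambda J(f)$ over $\mathcal F_r(M)$. Here $\lambda\ge0$, and $J\ge0$ is a continuous penalty such as $\|\boldsymbol B\|_F^2/2$. For a truncation constant $T\ge2$, write

$$\ell_f=\big(V(f)\wedge T\big)-V(\bar f_\pi),\qquad e(f)=\mathbb E\,\ell_f .$$

Thus $|\ell_f|\le T$, and $e(f)$ is the quantity $e_{V^T}(f,\bar f_\pi)$ of [1]. As in [2], $T$ is chosen so that the loss of the approximating function in A.1 is not truncated.

Set $\hat\sigma_0=1$, $\hat\sigma_m=-1$, and $\hat\sigma_j=\operatorname{sign}\hat f_{j/m}(\boldsymbol X)$ for $0<j<m$. The estimator may be the midpoint rule of [2] or the counting rule suggested by [1, Remark 7]:

$$\hat p=\frac{\max\{j:\hat\sigma_j=1\}+\min\{j:\hat\sigma_j=-1\}}{2m}\qquad\text{or}\qquad \hat p=\frac{\#\{j:\hat\sigma_j=1\}-1/2}{m}.$$

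**Lemma 1.** *Both rules satisfy*

$$\|\hat p-p\|_1\le\frac1{2m}+\frac14\sum_{j=1}^{m-1}\|\operatorname{sign}\hat f_{j/m}-\bar f_{j/m}\|_1 .$$

*Proof.* Fix $\boldsymbol X$, and let $N$ count the wrong signs among $\hat\sigma_1,\dots,\hat\sigma_{m-1}$. If $N=0$, both rules return the midpoint of a grid cell containing $p$. One wrong sign moves the counting rule by $1/m\le1/2$. In the midpoint rule, it either moves both indices by one or moves only one index by less than $m$, so $\hat p$ again moves by at most $1/2$. If $N\ge2$, use $|\hat p-p|\le1$. In every case $|\hat p-p|\le\frac1{2m}+\frac N2$. Take expectations, noting that unequal signs differ by $2$. □

**Lemma 2.** *Let $\alpha\ge0$, $a_1>0$ and $0<\delta_0\le1$. In case (a) or (b), suppose that*

$$\sup_{\{f\in\mathcal F:\ e(f)\le\delta\}}\|\operatorname{sign}f-\bar f_\pi\|_1\le a_1\delta^\alpha\qquad\text{for }0<\delta\le\delta_0. \tag{1}$$

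*Put $\beta=\alpha\wedge1$, $a=\max(a_1,2/\delta_0)$ and $A=T+a$. Then, with $0^0=1$,*

$$e(f)\ge0\quad\text{and}\quad\mathbb E|\ell_f|\le A\,e(f)^\beta\qquad\text{for all }f\in\mathcal F_r(M). \tag{2}$$

*Proof.* For $f\in\mathcal F$, let $g=\operatorname{sign}f$ in case (a), and let $g$ be $f$ clipped to $[-1,1]$ in case (b). Then $L(yf)\ge1-yg$; in case (a) this extends to $f=0$ by continuity of $L$. Since $T\ge2$,

$$\ell_f\ge h:=S(y)\,y\,(\bar f_\pi-g).$$

From $\mathbb E[S(y)y\mid\boldsymbol X]=p-\pi$ we get $e(f)\ge\mathbb Eh=\mathbb E\big[|p-\pi|\,|g-\bar f_\pi|\big]\ge0$. As $|\ell_f|\le(\ell_f-h)+|h|$,

$$\mathbb E|\ell_f|\le e(f)+\|g-\bar f_\pi\|_1\le T e(f)^\beta+\|g-\bar f_\pi\|_1 .$$

Moreover, $\|\operatorname{sign}f-\bar f_\pi\|_1\le a\,e(f)^\beta$ throughout $\mathcal F$. This follows from (1) if $e(f)\le\delta_0$, and from the trivial bound $2$ otherwise. Case (a) is proved.

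In case (b), let $g_t=\operatorname{sign}(g-t)\in\mathcal F$ with $t$ uniform on $(-1,1)$. Then $\mathbb E_tg_t=g$ and $\mathbb E_t\ell_{g_t}=h$. Since $|g-\bar f_\pi|=1-\bar f_\pi g$ is affine in $g$, Jensen's inequality gives

$$\|g-\bar f_\pi\|_1=\mathbb E_t\|g_t-\bar f_\pi\|_1\le a\,\mathbb E_t\big[e(g_t)^\beta\big]\le a(\mathbb Eh)^\beta\le a\,e(f)^\beta.\qquad\square$$

**Lemma 3.** *Suppose that $\mathbb E\|\boldsymbol X\|_F\le G$, that $GM\ge1$, and that (2) holds for some $\beta\in[0,1]$ and $A\ge T$. Let $0<\tau\le1$, and let $f^*\in\mathcal F_r(M)$ satisfy $V(f^*)\le T$ almost surely and $e(f^*)+\lambda J(f^*)\le3\tau/4$. Then, with $c=1/(2000AT)$,*

$$\mathbb P\{e(\hat f_\pi)>\tau\}\le\left(\frac{64KGM}{\tau}\right)^{d}\exp(-cn\tau^{2-\beta}).$$

*Proof.* Consider the convex body

$$\Theta=\{(\boldsymbol U,\boldsymbol W)\in\mathbb R^{d_1\times r}\times\mathbb R^{d_2\times r}:\|\boldsymbol U\|_{\rm op}\le1,\ \|\boldsymbol W\|_F\le M\}\subset\mathbb R^d .$$

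By the singular value decomposition, $\theta=(\boldsymbol U,\boldsymbol W)\mapsto f_\theta=\langle\boldsymbol U\boldsymbol W^\top,\cdot\rangle$ maps $\Theta$ onto $\mathcal F_r(M)$. Define

$$\epsilon=\frac{\tau}{64KGM}<1,\qquad R=T\wedge\big(4K\epsilon M\|\boldsymbol X\|_F\big),\qquad Z_\theta=\ell_{f_\theta}-\ell_{f^*}-R,$$

so that $\mathbb ER\le\tau/16$. Call $\theta$ *misleading* if

$$e(f_\theta)\ge15\tau/16\qquad\text{and}\qquad\mathbb P_nZ_\theta\le\lambda J(f^*).$$

Let $\mu$ be the fraction of the volume of $\Theta$ occupied by misleading parameters.

*If $e(\hat f_\pi)>\tau$, then $\mu\ge\epsilon^d$.* Write $\hat f_\pi=f_{\hat\theta}$. The set $(1-\epsilon)\hat\theta+\epsilon\Theta$ lies in $\Theta$ and has volume fraction $\epsilon^d$. Every $\theta$ in this set satisfies

$$\|\boldsymbol U\boldsymbol W^\top-\hat{\boldsymbol U}\hat{\boldsymbol W}^\top\|_F\le M\|\boldsymbol U-\hat{\boldsymbol U}\|_{\rm op}+\|\boldsymbol W-\hat{\boldsymbol W}\|_F\le4\epsilon M,$$

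and hence $|\ell_{f_\theta}-\ell_{\hat f_\pi}|\le R$. Therefore $e(f_\theta)\ge15\tau/16$. By the minimizing property of $\hat f_\pi$, almost surely every such $\theta$ also satisfies

$$\mathbb P_nZ_\theta\le\mathbb P_n(\ell_{\hat f_\pi}-\ell_{f^*})\le\mathbb P_n\big(V(\hat f_\pi)-V(f^*)\big)\le\lambda J(f^*).$$

*A fixed $\theta$ is misleading with probability at most $\exp(-cn\tau^{2-\beta})$.* We may assume that $u:=e(f_\theta)\ge15\tau/16$. Then $e(f^*)\le u\le T$ and $|Z_\theta|\le2T$. Using (2) for the second estimate,

$$\mathbb EZ_\theta-\lambda J(f^*)\ge u-\frac{13\tau}{16}\ge\frac u8,\qquad \mathbb EZ_\theta^2\le2T\Big(2Au^\beta+\frac\tau{16}\Big)\le6ATu^\beta .$$

Take $t=u^{1-\beta}/(96AT)$, so that $|tZ_\theta|\le1$. Markov's inequality and the bound $\exp(-x)\le1-x+x^2$ for $|x|\le1$ give

$$\begin{aligned}
\mathbb P\{\mathbb P_nZ_\theta\le\lambda J(f^*)\}&\le\exp\{nt\lambda J(f^*)\}\,\big(\mathbb E\exp(-tZ_\theta)\big)^n\\
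&\le\exp\Big(-\frac{ntu}8+6ATnt^2u^\beta\Big)=\exp\Big(-\frac{nu^{2-\beta}}{1536AT}\Big)\le\exp(-cn\tau^{2-\beta}).
\end{aligned}$$

By Fubini's theorem, $\mathbb E\mu\le\exp(-cn\tau^{2-\beta})$. The lemma follows from $\mathbb P\{\mu\ge\epsilon^d\}\le\epsilon^{-d}\,\mathbb E\mu$. □

**Remark 1.** Lemma 1 is the reduction of [2] with a factor of two saved. Case (a) of Lemma 2 rearranges the variance calculation in [1], and case (b) is a known consequence of Tsybakov's margin condition [3, 4]. The shrunken copy of $\Theta$ comes from Blum and Kalai's analysis of Cover's universal portfolio [5]. The argument closest to Lemma 3 is that of Grünwald and Mehta [6, Example 8]. For bounded Lipschitz losses, they apply their general PAC-Bayesian bounds to a uniform prior and a small ball around the minimizer. Here Fubini's theorem replaces those bounds, and subtracting $R$ accommodates unbounded features.

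The proof in [1] passes through covering numbers, bracketing numbers, an entropy integral and [2, Theorem 3], which rests on peeling and the chaining inequality of [7]. The other standard route combines a Chernoff bound for one function with a net and control of the discretization error [8, Chapter 7], [9]. We keep only the Chernoff bound. Related estimators are studied under different assumptions in [10].

**Theorem 0.1.** *Consider case (a) or (b), with $n\ge3d$ and $GM\ge1$. Assume the following for every $\pi\in\{1/m,\dots,(m-1)/m\}$.*

- *A.1 Some $f_\pi^*\in\mathcal F_r(M)$, with $V(f^*_\pi)\le T$ almost surely, has $e(f_\pi^*)\le s_n$.*
- *A.2 Condition (1) holds, with the same $\alpha,a_1,\delta_0$ at every level.*
- *A.3 $\sqrt{\mathbb E\|\boldsymbol X\|_F^2}\le G$.*

*Put $\beta=\alpha\wedge1$, $J_\pi^*=\max\{J(f_\pi^*),1\}$ and*

$$\rho_n=\Big(\frac dn\log\frac{nGM}{d}\Big)^{1/(2-\beta)},\qquad \kappa=\begin{cases}1,&\alpha\le1,\\2,&\alpha>1.\end{cases}$$

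*There are constants $C,a_2>0$, depending only on $\alpha,a_1,\delta_0,T,K$, with the following property. If $\max(C\rho_n,\kappa s_n)\le\delta_n^2\le\delta_0/2$ and $\lambda J_\pi^*\le\delta_n^2/4$ at every level, then both rules satisfy*

$$\mathbb P\Big\{\|\hat p-p\|_1\ge\frac1{2m}+\frac{a_1}2(m+1)\delta_n^{2\alpha}\Big\}\le\exp\big\{-a_2n\delta_n^{2(2-\beta)}\big\}\le\exp\big\{-a_2n(\lambda J_\pi^*)^{2-\beta}\big\}. \tag{3}$$

**Remark 2.** The rate in [1] is $(n/d)^{-1/(2-\beta)}\{\log(n/d)^{1/(2-\beta)}+2\log(GM)\}$. This is at least $\rho_n/2$, whether the exponent is read inside or outside the logarithm. So (3) gives the bound of [1] with prefactor $1$ instead of $15$, and without the condition $\lambda^{-1}\ge MJ_\pi^*/(2\delta_n^2)$. The statement in [1] assigns the rate to $\delta_n$, but its proof obtains it for the squared radius. Example 1 shows that the square is needed.

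The condition $GM\ge1$ can be arranged by enlarging $G$. When $d/n\to0$ and $\delta_n\to0$, the conditions $n\ge3d$ and $\delta_n^2\le\delta_0/2$ exclude only finitely many $n$. For those $n$, the bound with prefactor $15$ exceeds one after $a_2$ is decreased.

*Proof of Theorem 0.1.* Let $\tau=2\delta_n^2/\kappa$. Then

$$\delta_n^2\le\tau\le\delta_0,\qquad s_n+\lambda J_\pi^*\le3\tau/4,\qquad\tau^\alpha\le2\delta_n^{2\alpha}.$$

If $e(\hat f_\pi)\le\tau$ at every level, then Lemma 1 and A.2 give

$$\|\hat p-p\|_1\le\frac1{2m}+\frac{a_1}2(m-1)\delta_n^{2\alpha},$$

so the event in (3) does not occur. By Lemmas 2 and 3, its probability is therefore at most

$$m\,(64KGM/\tau)^d\exp(-cn\tau^{2-\beta}). \tag{4}$$

It remains to absorb the prefactor. Write $H=\log(nGM/d)\ge1$ and take $C\ge1$. Then $\tau\ge\delta_n^2\ge d/n$ and $n\tau^{2-\beta}\ge CdH$. Since $\|\hat p-p\|_1\le1$, the event is empty unless $m\le(2/a_1)\delta_n^{-2\alpha}\le(2/a_1)(n/d)^\alpha$. In that case the logarithm of the prefactor is at most

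$$\log(2/a_1)+\alpha H+d\{\log(64K)+H\}\le C_0dH,$$

where $C_0$ depends only on $\alpha,a_1,K$. With $C=\max(1,2C_0/c)$, expression (4) is at most $\exp(-cn\tau^{2-\beta}/2)$. This proves (3) with $a_2=c/2$. □

The proof is complete. The remaining remarks and examples concern only the wording of the statement.

**Remark 3.** Suppose the distribution, $\mathcal F_r(M)$, $J$, $T$ and $m$ are fixed and $s_n\to0$. Then one may take $\kappa=1$ for every $\alpha$, once $n$ is large.

To see this, fix a level. The set $\{f\in\mathcal F_r(M):V(f)\le T\text{ a.s.}\}$ is compact, and $e$ and $J$ are continuous on it. Every limit point of $f_\pi^*$ as $n\to\infty$ is a zero of $e$ in this set. Let $f^0$ minimize $J$ among these zeros. For large $n$ we have $J(f^0)\le J(f_\pi^*)+1\le2J_\pi^*$, and so $e(f^0)+\lambda J(f^0)\le\delta_n^2/2$. The preceding proof now applies with $f^*=f^0$ and $\tau=\delta_n^2$.

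Both examples use $m=T=2$, $M=1$ and $J=\|\boldsymbol B\|_F^2/2$. Either rule then gives $\hat p=3/4$ where $\hat f_{1/2}\ge0$, and $\hat p=1/4$ elsewhere.

**Example 1.** With $\delta_n$ in place of $\delta_n^2$ in the choice of the rate, the bound cannot hold with constants independent of the distribution.

*Proof.* Use the $\psi$-loss with $d_1=d_2=r=1$. Let $(X,y)=(0,-1)$ with probability $s_n=n^{-1/4}$, and $(X,y)=(1,1)$ otherwise. A.1 holds with $f^*(x)=x$, and A.3 holds with $G=1$. Each wrong sign costs loss one, so A.2 holds with $\alpha=1$ and $a_1=2$. Since $\hat p(0)=3/4$, we always have $\|\hat p-p\|_1\ge1/4+s_n/2$. For $\delta_n=s_n$ and $\lambda=s_n^2/4$, the printed bound would put the error below $1/4+3s_n^2$ with probability tending to one. □

**Example 2.** For the hinge loss with A.2 imposed only on $\mathcal F_r(M)$, the bound of [1] fails for a fixed distribution, whatever its constants.

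*Proof.* Take $d_1=2$ and $d_2=r=1$, so that $f_b(x)=\langle b,x\rangle$ with $\|b\|\le1$. Let $\xi\ge0$ satisfy $\mathbb P(\xi>v)=(1+v)^{-3}$. With probability $1/2$, set $\boldsymbol X=(2,-\xi)$ and $y=1$. Otherwise set $\boldsymbol X=x_0=(1/2,1/10)$ and let $y$ be a fair sign.

Then $\bar f_{1/2}=1$, and A.3 holds. Since $|f_b(x_0)|<1$, the point $x_0$ contributes nothing to $e(f_b)$. The choice $b=(1,0)$ has zero excess risk, so A.1 holds with $s_n=1/n$ and $J^*_{1/2}=1$.

If $f_b(x_0)<0$, then $b_1<1/5$, and so $e(f_b)\ge\mathbb P(\xi\le1/5)/10>1/25$. Every wrong sign away from $x_0$ costs loss at least $1/2$. Hence (1) holds on $\mathcal F_r(M)$ with $\alpha=1$, $a_1=4$ and $\delta_0=1/25$. With $\lambda=\delta_n^2/4\asymp(\log n)/n$, the bound of [1] would give

$$\|\hat p-p\|_1\le1/4+\mathcal O((\log n)/n)$$

with probability tending to one.

Up to an additive constant, twice the empirical objective is $-\zeta f_b(x_0)+Q(b)+\lambda\|b\|^2$, where

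$$\zeta=\frac1n\sum_{\boldsymbol X_i=x_0}y_i,\qquad Q(b)=\frac1n\sum_{\boldsymbol X_i\ne x_0}(1-2b_1+b_2\xi_i)_+ .$$

Let $\eta=n^{-3/10}$ and $b'=(1-\eta^2,\eta)$, so that $\|b'\|\le1$. Integrating the tail of $\xi$ gives $\mathbb EQ(b')=\mathcal O(\eta^3)$. By the central limit theorem, the event $\zeta\ge n^{-1/2}$ has a positive limiting probability. On this event, comparing the minimizer $\hat b$ with $b'$ and using $\hat b_1\le1$ gives

$$\frac{\eta-\hat b_2}{10}\le\frac{\eta^2}2+\sqrt n\,\{Q(b')+\lambda\}=\mathcal O_{\mathbb P}(n^{-2/5})=o_{\mathbb P}(\eta).$$

Thus, for large $n$, we have $\hat b_2\ge\eta/2$ with probability bounded away from zero. In that case every point with $\xi>4/\eta$ is misclassified, and

$$\|\hat p-p\|_1-\frac14\ge\frac14(1+4/\eta)^{-3}\asymp n^{-9/10}.$$

This contradicts the claimed bound. □

**Remark 4.** For the hinge loss with A.2 only on $\mathcal F_r(M)$, the counting rule still satisfies (3) with $1/m$ in place of $1/(2m)$, provided $\delta_n$ is sufficiently small.

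Indeed, the proof that $e(f)\ge0$ did not use (1), so (2) always holds with exponent $0$ and $A=T$. For $\alpha=0$, the proof of the theorem needs nothing more. For $\alpha>0$, choose $\gamma\in(0,1]$ with $a_1\gamma^{2\alpha}\le4$, assume $\delta_n\le\min(\gamma/2,\delta_0)$, and apply Lemma 3 with exponent $0$ and $\tau=\gamma\delta_n$. Since $\tau\ge\delta_n^2$ and $\tau^2\ge\gamma^2\delta_n^{2(2-\beta)}$, the prefactor in (4) is absorbed as before, with $c\gamma^2$ in place of $c$. Each wrong sign moves the counting rule by $1/m$. Hence, when $e(\hat f_\pi)\le\tau$ at every level,

$$\|\hat p-p\|_1\le\frac1{2m}+\frac{a_1}2\tau^\alpha\le\frac1{2m}+\sqrt{a_1}\,\delta_n^\alpha\le\frac1m+\frac{a_1}2m\,\delta_n^{2\alpha},$$

where the last step is the arithmetic–geometric mean inequality.

## References

[1] Chanwoo Lee. Consistency of probability estimator. Note, July 16, 2020.

[2] Junhui Wang, Xiaotong Shen, and Yufeng Liu. Probability estimation for large-margin classifiers. *Biometrika*, 95(1):149–167, 2008.

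[3] Ingo Steinwart and Clint Scovel. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35(2):575–607, 2007.

[4] Guillaume Lecué. Simultaneous adaptation to the margin and to complexity in classification. *Annals of Statistics*, 35(4), 2007. arXiv:math/0509696.

[5] Avrim Blum and Adam Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

[6] Peter D. Grünwald and Nishant A. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. arXiv:1605.00252.

[7] Xiaotong Shen and Wing Hung Wong. Convergence rate of sieve estimates. *Annals of Statistics*, 22(2):580–615, 1994.

[8] Ingo Steinwart and Andreas Christmann. *Support Vector Machines*. Springer, 2008.

[9] Nishant A. Mehta and Robert C. Williamson. From stochastic mixability to fast rates. arXiv:1406.3781, 2014.

[10] Chanwoo Lee, Lexin Li, Hao Helen Zhang, and Miaoyan Wang. Nonparametric trace regression in high dimensions via sign series representation. arXiv:2105.01783, 2021.
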